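\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\Ctwo}{\ensuremath{\mathcal{C}^2}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A pathwise convergence proof for stochastic sequential quadratic
programming with upper-$\Ctwo$ objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Wang, Aravena and Petra for
their stochastic sequential quadratic programming (SQP) method with upper-$\Ctwo$
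objective. The proof treats each run as a deterministic iteration with
square-summable errors. One variational inequality yields the multiplier bound,
the descent estimate and the limiting optimality conditions. The subgradient
estimates may be biased, and no conditional expectation is taken. The printed
statement of the theorem needs correction: its original proof uses three
properties that do not follow from its hypotheses, and we give counterexamples.
We prove every conclusion under those properties, and the almost sure conclusion
under weaker ones.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study problems of the form
\begin{equation}\label{eq:prob}
 \underset{x\in C}{\text{minimize}}\quad r(x)=\Ebb[R(x,\xi)]
 \qquad\text{subject to}\quad c(x)=0,
\end{equation}
where $C\subset\Rbb^n$ is convex and compact, $c:\Rbb^n\to\Rbb^m$ is smooth, and
$r$ is Lipschitz and upper-$\Ctwo$. Locally, such a function is a quadratic minus
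a convex function~\cite[Theorem~10.33]{RW}, and a further objective term with
Lipschitz gradient can be absorbed into it. Recourse functions in two-stage
stochastic programming are a source of examples.

Line search SQP with an $\ell_1$ merit function goes back to Han~\cite{Han}. Wang
and Petra~\cite{WP} adapted it to deterministic upper-$\Ctwo$ objectives, with a
line search that evaluates only the constraints. Wang, Aravena and
Petra~\cite{WAP} then allowed sampled subgradients. Their method computes a
direction $d_k$ from an estimate with variance at most $M_k$, and controls the
step size by two sequences $\nu_k$ and $\mu_k$. Their main
result~\cite[Theorem~4.15]{WAP} assumes unbiased and essentially bounded
estimates, solvable subproblems, the linear independence constraint qualification
(LICQ) at accumulation points, and
\begin{equation}\label{eq:printed}
 \limsup_{k\to\infty}\nu_k>0,\qquad \sum_k\mu_k\sqrt{M_k}<\infty,\qquad
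 \sum_kM_k<\infty .
\end{equation}
It has three conclusions:
\begin{itemize}
\item[(C1)] with probability 1, all accumulation points of the iterates are
Karush--Kuhn--Tucker (KKT) points of~\eqref{eq:prob};
\item[(C2)] $\Ebb\norm{d_k}\to0$;
\item[(C3)] $\Ebb\sum_k\norm{d_k}^2<\infty$.
\end{itemize}

Read word for word, this statement is false. Its proof uses the following
properties, none of which is implied by the printed hypotheses:
\begin{itemize}
\item[(P1)] $\inf_k\nu_k>0$ (first line of the proof of Theorem~4.15);
\item[(P2)] the step size actually taken passes the line search test (Lemma~4.5);
\item[(P3)] the penalty parameters have a nonrandom bound (Lemma~4.10, as applied
in Lemmas~4.11--4.14).
\end{itemize}
The examples in Section~\ref{sec:examples} show that the conclusions can fail when
any one of them is missing. We prove (C1)--(C3) whenever (P1)--(P3) hold, without
using unbiasedness or the middle condition in~\eqref{eq:printed}. We also show
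that $\mu_k\to0$ can replace (P2), and we derive the bound on the penalty
parameters from a constraint qualification that coincides with LICQ at feasible
points. For (C1) and (C2), this bound may be random and the printed condition on
$\nu_k$ is enough.

The only earlier proof we know is the original one, which passes through ten
lemmas. In the manner of smooth stochastic SQP~\cite{BCRZ,CRZ}, it introduces a
second subproblem with the exact subgradient, compares the two directions, and
estimates the conditional correlation between the step size and the sampling
error. None of these steps is needed. Summable variances make the errors square
summable on almost every run, and Young's inequality absorbs such errors whatever
the step size is. Three short deterministic lemmas remain.

The tools are not new. Lemma~\ref{lem:step} and the error-free part of the descent
computation come from~\cite{WP,WAP} and are reproved here. Absorbing errors into a
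descent inequality is standard for inexact methods (see, \textit{e.g.},
\cite{SJCZ}), and a stochastic proximal subgradient method is analyzed as a
perturbed descent scheme in~\cite{AJPT}. The closest argument in outline is that
of Tiwari and Ansary~\cite{TA} for smooth problems, which also combines a pathwise
sum with almost surely square-summable errors. There the line search evaluates the
exact objective and the multipliers are assumed bounded, so their result does not
apply here. Constraint qualifications at infeasible points are used to bound
penalty parameters in~\cite{QK,MSZZ}, and a merit function is shifted to
accommodate penalty updates in~\cite{BCWW}.

Section~\ref{sec:background} fixes notation. Section~\ref{sec:main} states the
algorithm and contains the whole proof of the theorem. Section~\ref{sec:vanishing}
goes beyond the original argument by removing (P1) from (C1) and (C2).
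Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:con}
concludes.

\section{Background and notations}\label{sec:background}

We write $\norm{\cdot}$ for the Euclidean norm, $D$ for the diameter of $C$, and
$\nabla c(x)$ for the $n\times m$ matrix of constraint gradients. The normal cone
to $C$ at $x\in C$ is $N_C(x)=\{v: v^T(y-x)\le0\text{ for all }y\in C\}$. The
Clarke subdifferential $\bar\partial r$ of a Lipschitz function is bounded on
compact sets and has a closed graph~\cite[Propositions~2.1.2 and~2.1.5]{Clarke}.
No other result of nonsmooth analysis is used. A point $\bar x\in C$ is a KKT
point of~\eqref{eq:prob} if, for some $\lambda\in\Rbb^m$,
\begin{equation}\label{eq:kkt}
 c(\bar x)=0,\qquad
 0\in\bar\partial r(\bar x)+\nabla c(\bar x)\lambda+N_C(\bar x).
\end{equation}
The problem data are as in~\cite{WAP}.

\begin{assumption}\label{as:data}
The set $C$ is convex and compact, $r$ is Lipschitz, and $c$ is continuously
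differentiable. There are constants $\rho>0$ and $H\ge0$ such that, for all
$x,y\in C$, $g\in\bar\partial r(x)$ and $j=1,\dots,m$,
\begin{align}
 r(y)-r(x)-g^T(y-x)&\le\tfrac{\rho}{2}\norm{y-x}^2,\label{eq:upper}\\
 |c_j(y)-c_j(x)-\nabla c_j(x)^T(y-x)|&\le\tfrac{H}{2}\norm{y-x}^2.\label{eq:taylor}
\end{align}
\end{assumption}

For $x,y\in C$, define
\[
 \ell(x,y)=c(x)+\nabla c(x)^T(y-x),\qquad
 \sigma(x)=\min_{\norm{u}=1}\ \max_{y\in C}\ u^T\ell(x,y).
\]
The function $\sigma$ is continuous, because $u^T\ell(x,y)$ is uniformly
continuous on its compact domain. The inequality $\sigma(x)>0$ says that $0$ is
interior to $\ell(x,C)$. It is Robinson's condition~\cite{Robinson} for the
constraints linearized at $x$.

In~\cite[Lemma~4.6]{WAP}, LICQ at $x$ is used in the following sense: the
gradients $\nabla c_j(x)$ are linearly independent, and remain so when a nonzero
vector of $N_C(x)$ is adjoined. Equivalently, no $u\ne0$ has
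$\nabla c(x)u\in N_C(x)$. If $c(x)=0$, then $\max_{y\in C}u^T\ell(x,y)$ is
nonnegative, and it vanishes exactly when $\nabla c(x)u\in N_C(x)$. Thus, at a
feasible point, LICQ is equivalent to $\sigma(x)>0$.

\section{Stochastic optimization with equality constraint}\label{sec:main}

\subsection{Algorithm description}

We recall Algorithm~4.1 of~\cite{WAP}. Since only one subproblem occurs here, we
write $d_k,\lambda_k,\theta_k,\beta_k,\eta$ for the quantities
$\bar d_k,\bar\lambda^{k+1},\bar\theta_k,\bar\beta_k,\eta_\beta$ of that paper.
Given $x_k\in C$ and a subgradient estimate $\bar g_k$, the subproblem is
\begin{equation}\label{eq:qp}
 \underset{x_k+d\in C}{\text{minimize}}\quad
 \bar g_k^Td+\tfrac12\alpha_k\norm{d}^2
 \qquad\text{subject to}\quad \ell(x_k,x_k+d)=0 .
\end{equation}
Its solution $d_k$ and multiplier $\lambda_k$ satisfy
\begin{equation}\label{eq:qpkkt}
 \bar g_k+\alpha_kd_k+\nabla c(x_k)\lambda_k+v_k=0,\qquad
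 v_k\in N_C(x_k+d_k),\qquad c(x_k)+\nabla c(x_k)^Td_k=0 .
\end{equation}
For the penalty parameter $\theta_k$, a step size $t\in(0,1]$ passes the line
search test if
\begin{equation}\label{eq:test}
 T_k(t):=\theta_k\bigl(\norm{c(x_k+td_k)}_1-\norm{c(x_k)}_1\bigr)
 +t\,|\lambda_k^Tc(x_k)|\ \le\ \tfrac12\eta\alpha_kt\norm{d_k}^2 .
\end{equation}
Let $\pi_k$ be the largest element of $\{1,\frac12,\frac14,\dots\}$ with
$mH\theta_k\pi_k\le\eta\alpha_k$. This is the number defined
in~\cite[(4.9)]{WAP}.

\begin{algorithm}[ht]
\caption{The stochastic SQP method of~\cite{WAP}}\label{alg:sqp}
\begin{algorithmic}[1]
\STATE Fix $x_0\in C$, $\eta\in(0,1)$, $\gamma>0$, $\theta_{-1}\ge0$,
 $\eta_\alpha>1$, $\alpha_0\in[\rho,\eta_\alpha\rho]$, and nonrandom sequences
 $\nu_k\in(0,1]$ and $\mu_k\in[0,1]$.
\FOR{$k=0,1,2,\dots$}
\STATE Sample $\bar g_k$ and compute $d_k$ and $\lambda_k$ from~\eqref{eq:qp}.
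\STATE Put $\theta_k=\max\{\theta_{k-1},\norm{\lambda_k}_\infty+\gamma\}$.
\STATE Let $\zeta_k$ be the first of $1,\frac12,\frac14,\dots$ that
 passes~\eqref{eq:test}.
\STATE Put $\beta_k=\nu_k\min\{\zeta_k,\pi_k+\mu_k\}$ and
 $x_{k+1}=x_k+\beta_kd_k$.
\STATE Pick $\alpha_{k+1}\in[\alpha_k,\eta_\alpha\rho]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

By convexity the iterates stay in $C$, and $\norm{d_k}\le D$. We make three
assumptions on the runs.

\begin{assumption}\label{as:noise}
There are $g_k\in\bar\partial r(x_k)$ and constants $M_k$ such that the errors
$e_k=\bar g_k-g_k$ satisfy $\Ebb\norm{e_k}^2\le M_k$.
\end{assumption}

\begin{assumption}\label{as:cq}
With probability 1, every system~\eqref{eq:qpkkt} is solvable, and $\sigma>0$ at
every accumulation point of $\{x_k\}$.
\end{assumption}

\begin{assumption}\label{as:step}
Either $\mu_k\to0$, or with probability 1 every $\beta_k$ passes~\eqref{eq:test}.
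\end{assumption}

The second alternative in Assumption~\ref{as:step} is (P2). It holds, for
instance, for plain backtracking, where $\nu_k=\mu_k=1$.

\subsection{Convergence analysis}

Assumptions~\ref{as:data} and \ref{as:noise}--\ref{as:step} are in force here and
in Section~\ref{sec:vanishing}, and we discard the null sets they allow. Each
lemma concerns a single run.

Multiply the first equation of~\eqref{eq:qpkkt} by $y-x_k-d_k$, where $y\in C$,
and use the other two conditions. The result is the inequality on which the proof
rests:
\begin{equation}\label{eq:vi}
 (\bar g_k+\alpha_kd_k)^T(y-x_k-d_k)+\lambda_k^T\ell(x_k,y)\ \ge\ 0
 \qquad\text{for all }y\in C .
\end{equation}
It first bounds the multipliers, in the way that a Slater point does in convex
programming.

\begin{lemma}\label{lem:mult}
For all $k$, $\ \sigma(x_k)\norm{\lambda_k}\le D(\norm{\bar g_k}+\alpha_kD)$.
\end{lemma}

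\begin{proof}
By the definition of $\sigma$, some $y\in C$ has
$-\lambda_k^T\ell(x_k,y)\ge\sigma(x_k)\norm{\lambda_k}$. Insert this $y$
in~\eqref{eq:vi}, and use $\norm{d_k}\le D$ and $\norm{y-x_k-d_k}\le D$.
\end{proof}

The next lemma shows that the line search stops.

\begin{lemma}\label{lem:step}
For $t\in(0,1]$, $\ T_k(t)\le\frac12mH\theta_kt^2\norm{d_k}^2$. Moreover,
$\zeta_k\ge\pi_k$ and $\nu_k\pi_k\le\beta_k\le\nu_k$.
\end{lemma}

\begin{proof}
Since $\ell(x_k,x_k+td_k)=(1-t)c(x_k)$, inequality~\eqref{eq:taylor} gives
\[
 \norm{c(x_k+td_k)}_1\le(1-t)\norm{c(x_k)}_1+\tfrac12mHt^2\norm{d_k}^2 .
\]
With $|\lambda_k^Tc(x_k)|\le\theta_k\norm{c(x_k)}_1$, this proves the bound on
$T_k$. Hence $\pi_k$ passes~\eqref{eq:test}, and the other claims follow from
steps 5 and 6.
\end{proof}

We can now bound the directions in terms of the errors.

\begin{lemma}\label{lem:sum}
For each $\Theta>0$ there is a nonrandom constant $K(\Theta)$ such that every run
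with $\sup_k\theta_k\le\Theta$ satisfies
\begin{equation}\label{eq:sum}
 \sum_k\nu_k\norm{d_k}^2\le K(\Theta)\Bigl(1+\sum_k\norm{e_k}^2\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $\kappa=(1-\eta)\rho/4$. There is an index $k_0$, the same for all such runs,
with
\begin{equation}\label{eq:cdec}
 T_k(\beta_k)\le\bigl(\tfrac12\eta\alpha_k+\kappa\bigr)\beta_k\norm{d_k}^2
 \qquad(k\ge k_0).
\end{equation}
Indeed, under (P2) take $k_0=0$. Otherwise choose $k_0$ so that
$mH\Theta\mu_k\le2\kappa$ for $k\ge k_0$. Then $\beta_k\le\pi_k+\mu_k$ gives
$mH\theta_k\beta_k\le\eta\alpha_k+2\kappa$, and Lemma~\ref{lem:step} applies.

Taking $y=x_k$ in~\eqref{eq:vi} gives
\begin{equation}\label{eq:slope}
 g_k^Td_k\le|\lambda_k^Tc(x_k)|-\alpha_k\norm{d_k}^2+\norm{e_k}\norm{d_k}.
\end{equation}
By~\eqref{eq:upper} and $\rho\beta_k\le\alpha_k$, it follows that
\begin{equation}\label{eq:rdec}
 r(x_{k+1})-r(x_k)\le\beta_k\Bigl(|\lambda_k^Tc(x_k)|
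 -\tfrac12\alpha_k\norm{d_k}^2+\norm{e_k}\norm{d_k}\Bigr).
\end{equation}
Let $M_c=\max_C\norm{c}_1$ and
$V_k=r(x_k)+\theta_k\bigl(\norm{c(x_k)}_1-M_c\bigr)$. The factor multiplying
$\theta_k$ is nonpositive, so raising the penalty parameter cannot raise this
merit function. Adding~\eqref{eq:cdec} and~\eqref{eq:rdec}, and then using Young's
inequality and $\beta_k\le1$, we get for $k\ge k_0$
\begin{equation}\label{eq:descent}
 V_{k+1}-V_k\le\beta_k\bigl(-\kappa\norm{d_k}^2+\norm{e_k}\norm{d_k}\bigr)
 \le-\frac{\kappa}{2}\beta_k\norm{d_k}^2+\frac{\norm{e_k}^2}{2\kappa}.
\end{equation}
All $V_k$ lie in an interval of length $B=\max_Cr-\min_Cr+\Theta M_c$. Therefore
\[
 \sum_{k\ge k_0}\beta_k\norm{d_k}^2\le\frac{2B}{\kappa}
 +\frac1{\kappa^2}\sum_k\norm{e_k}^2 .
\]
Here $\beta_k\ge\nu_k\pi_k$, and by maximality either $\pi_k=1$ or
$\pi_k>\eta\rho/(2mH\Theta)$. The first $k_0$ terms on the left of~\eqref{eq:sum}
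total at most $k_0D^2$, so~\eqref{eq:sum} follows.
\end{proof}

The main theorem is the corrected form of~\cite[Theorem~4.15]{WAP}.

\begin{theorem}\label{thm:main}
Suppose that $\sum_kM_k<\infty$ and $\inf_k\nu_k>0$.
\begin{itemize}
\item[(i)] With probability 1, $\sum_k\norm{d_k}^2<\infty$ and every accumulation
point of $\{x_k\}$ is a KKT point of~\eqref{eq:prob}. Also, $\Ebb\norm{d_k}\to0$.
\item[(ii)] If $\{\theta_k\}$ has a nonrandom bound, then
$\Ebb\sum_k\norm{d_k}^2<\infty$. Such a bound exists if there are constants
$\sigma_0>0$ and $G$ such that, with probability 1, $\sigma(x_k)\ge\sigma_0$ and
$\norm{\bar g_k}\le G$ for all $k$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $\Ebb\sum_k\norm{e_k}^2\le\sum_kM_k<\infty$, almost every run has
$\sum_k\norm{e_k}^2<\infty$. Fix such a run. Then $e_k\to0$, so $\{\bar g_k\}$ is
bounded. Assumption~\ref{as:cq}, the continuity of $\sigma$ and the compactness of
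$C$ give $\liminf_k\sigma(x_k)>0$. By Lemma~\ref{lem:mult}, $\{\lambda_k\}$ is
bounded, and hence so is $\{\theta_k\}$. Lemma~\ref{lem:sum} now gives
$\sum_k\nu_k\norm{d_k}^2<\infty$.

As $\inf_k\nu_k>0$, we have $\sum_k\norm{d_k}^2<\infty$, and so $d_k\to0$.

Let $\bar x$ be an accumulation point. Along a subsequence,
$(x_k,g_k,\lambda_k)\to(\bar x,g,\lambda)$ with $g\in\bar\partial r(\bar x)$. From
$c(x_k)=-\nabla c(x_k)^Td_k\to0$ we get $c(\bar x)=0$. In the limit,
\eqref{eq:vi} becomes
\[
 \bigl(g+\nabla c(\bar x)\lambda\bigr)^T(y-\bar x)\ge0\qquad\text{for all }y\in C,
\]
which proves~\eqref{eq:kkt}. Since $\norm{d_k}\le D$, dominated convergence gives
$\Ebb\norm{d_k}\to0$.

For (ii), take expectations in~\eqref{eq:sum} with a nonrandom $\Theta$. The last
claim follows from Lemma~\ref{lem:mult}, which gives
$\norm{\lambda_k}\le D(G+\eta_\alpha\rho D)/\sigma_0$.
\end{proof}

\begin{remark}\label{rem:cover}
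The positivity of $\sigma$ was used only to bound $\lambda_k$ and $\theta_k$. It
can therefore be replaced by the hypothesis that $\sup_k\theta_k<\infty$ with
probability 1. In particular, (C1)--(C3) hold in the setting of~\cite{WAP}
whenever (P1)--(P3) do.
\end{remark}

\begin{remark}
If there are no equality constraints and $\nu_k=1$, then $T_k\equiv0$,
$\beta_k=1$, and $\theta_k$ is constant, so (P1)--(P3) hold.
Algorithm~\ref{alg:sqp} is then Algorithm~3.1 of~\cite{WAP}, and
$\bar g_k+v_k=-\alpha_kd_k$. Thus the same proof gives Theorems~3.9 and~3.10 of
that paper exactly as printed.
\end{remark}

\section{Stochastic optimization with vanishing step sizes}\label{sec:vanishing}

This section shows that (C1) and (C2) need only $\sum_k\nu_k=\infty$, which covers
the printed condition $\limsup_k\nu_k>0$. We follow the model values
\[
 \Phi_k=r(x_k)+g_k^Td_k+\tfrac12\alpha_k\norm{d_k}^2 ,
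\]
which play the role that the forward-backward envelope~\cite{PB} has for proximal
gradient methods.

\begin{lemma}\label{lem:model}
On a run with $\sup_k\theta_k\le\Theta$, let $L=\rho+mH\Theta$. Then, for all $k$,
\[
 \Phi_{k+1}\le\Phi_k+L\beta_k\norm{d_k}^2+\tfrac12(\alpha_{k+1}-\alpha_k)D^2
 +\frac{\norm{e_{k+1}}^2}{2\rho}.
\]
\end{lemma}

\begin{proof}
Omit the index $k$ and mark the index $k+1$ by a prime. Put
\[
 F=r+\lambda'^Tc,\qquad h=g+\nabla c(x)\lambda',\qquad
 h'=g'+\nabla c(x')\lambda',\qquad s=(1-\beta)d .
\]
By~\eqref{eq:upper}, \eqref{eq:taylor} and $\norm{\lambda'}_\infty\le\Theta$,
\[
 F(x')\le F(x)+\beta h^Td+\tfrac L2\beta^2\norm{d}^2,\qquad
 F(x)\le F(x')-\beta h'^Td+\tfrac L2\beta^2\norm{d}^2 .
\]
Their sum gives $h'^Td\le h^Td+L\beta\norm{d}^2$. Add $1-\beta$ times this to the
first inequality, and use $\ell(x,x+d)=0$:
\begin{equation}\label{eq:transport}
 F(x')+h'^Ts\le F(x)+h^Td+L\beta\norm{d}^2=r(x)+g^Td+L\beta\norm{d}^2 .
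\end{equation}
Next apply~\eqref{eq:vi} at index $k+1$ with $y=x'+s=x+d\in C$. Since
$2d'^T(s-d')=\norm{s}^2-\norm{d'}^2-\norm{s-d'}^2$, it reads
\[
 \Phi_{k+1}\le F(x')+h'^Ts+\tfrac12\alpha'\norm{s}^2
 +e'^T(s-d')-\tfrac12\alpha'\norm{s-d'}^2 .
\]
The last two terms total at most $\norm{e'}^2/(2\rho)$. Now
use~\eqref{eq:transport} and $\norm{s}\le\norm{d}\le D$.
\end{proof}

\begin{theorem}\label{thm:vanishing}
If $\sum_kM_k<\infty$ and $\sum_k\nu_k=\infty$, then $d_k\to0$ with probability 1,
and \textup{(C1)} and \textup{(C2)} hold.
\end{theorem}

\begin{proof}
Fix a run as in the first paragraph of the proof of Theorem~\ref{thm:main}. The
sequences $\theta_k$ and $\alpha_k$ are nondecreasing and bounded, and
$\sum_k\beta_k\norm{d_k}^2\le\sum_k\nu_k\norm{d_k}^2<\infty$. The sequences $V_k$
and $\Phi_k$ are bounded. By~\eqref{eq:descent} and Lemma~\ref{lem:model} their
positive increments are summable, so they converge. Hence so does
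\[
 \Delta_k:=V_k+\theta_kM_c-\Phi_k
 =\theta_k\norm{c(x_k)}_1-g_k^Td_k-\tfrac12\alpha_k\norm{d_k}^2 .
\]
By~\eqref{eq:slope} and $c(x_k)=-\nabla c(x_k)^Td_k$, there is a constant $A$,
depending on the run, with
\[
 \tfrac{\rho}{2}\norm{d_k}^2-D\norm{e_k}\le\Delta_k\le A\norm{d_k}.
\]
Since $\sum_k\nu_k=\infty$, we have $\liminf_k\norm{d_k}=0$. The upper bound gives
$\lim_k\Delta_k\le0$, and the lower bound then gives $d_k\to0$. The third
paragraph of the proof of Theorem~\ref{thm:main} now applies unchanged.
\end{proof}

\section{Counterexamples}\label{sec:examples}

The following examples satisfy all the printed hypotheses
of~\cite[Theorem~4.15]{WAP}. In each, $r$ is linear, $m=1$,
$\rho=\alpha_k=\gamma=1$, $\eta=\frac12$, $\theta_{-1}=0$ and
$M_k=16\cdot4^{-k}$. Unless stated otherwise, $H=1$, $\nu_k=1$, $\mu_k=0$, and the
gradients are exact. With these default values, $\beta_k=\pi_k\le1/(2\theta_k)$.
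The subproblems are strongly convex, so a direction is verified by
checking~\eqref{eq:qpkkt}.

\begin{example}[$\limsup_k\nu_k>0$ does not give (C3)]
Let $C=[-1,1]$, $r=0$, $c(x)=x$ and $x_0=1$. Let $\nu_k=1$ for
$k\in\{1,2,4,8,\dots\}$, and $\nu_k=2^{-k}$ otherwise. Then $d_k=-x_k$,
$\lambda_k=x_k$, $\theta_k=2$ and $x_{k+1}=(1-\nu_k/4)x_k$. Because
$\prod_{i\ge0}(1-2^{-i}/4)\ge\frac12$, we have $x_k\ge\frac12(\frac34)^{j+1}$ for
$2^j<k\le2^{j+1}$. These indices contribute at least $\frac9{64}(\frac98)^j$ to
$\sum_k\norm{d_k}^2$, so the sum diverges.
\end{example}

\begin{example}[Assumption~\ref{as:step} cannot be dropped]
Let $C=[-4,4]$, $r=0$, and $c(x)=(9-x^2)(3+x^2)$ near $C$, with $H=180$. Take
$x_0=1$, $\nu_k=\frac12$ and $\mu_k=1$. At $x_k=\pm1$ we have $c(x_k)=32$ and
$c'(x_k)=\pm8$, so $d_k=\mp4$, $\lambda_k=\frac12$ and $\theta_k=\frac32$. The
full step lands on the zero $\mp3$ of $c$ and passes~\eqref{eq:test}. Thus
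$\zeta_k=1$, $\beta_k=\frac12$ and $x_{k+1}=-x_k$. The iterates alternate between
two infeasible points, at which LICQ holds and $\sigma=8$. All three conclusions
fail.
\end{example}

\begin{example}[LICQ does not bound the multipliers]
Let $x=(p,q)\in C=[-1,1]\times[0,2]$, $r(x)=-p$, $c(x)=q+p(q-1)$ and
$x_0=(0,\frac32)$. If $x_k=(0,q_k)$ with $1<q_k\le\frac32$, then~\eqref{eq:qpkkt}
has the unique solution
\[
 d_k=(0,-q_k),\qquad\lambda_k=\frac1{q_k-1},\qquad v_k=(0,q_k-\lambda_k).
\]
Hence $\beta_k\le(q_k-1)/2$, and $q_{k+1}-1=q_k-1-\beta_kq_k\ge(q_k-1)/4>0$. By
induction, $x_k$ converges to a point $(0,\bar q)$ with $1\le\bar q\le\frac32$.
This point is interior to $C$ and $\nabla c\ne0$ there, so LICQ holds. It is
infeasible and $\norm{d_k}\ge1$, so all three conclusions fail. By
Remark~\ref{rem:cover}, the multipliers are unbounded. The argument
of~\cite[Lemma~4.6]{WAP} breaks down because $v_k$ is normal to $C$ at $x_k+d_k$,
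which stays far from $x_k$.
\end{example}

\begin{example}[a random bound on $\theta_k$ does not give (C3)]
Let $x=(p,q,w)\in C=[-1,1]\times[0,2]\times[-5,5]$, $r(x)=-p$, $c(x)=q+pw$ and
$x_0=(0,1,\frac12)$. Let $\bar g_k=(-1,0,\varepsilon_k)$, where $\varepsilon_0$ is
uniform on $(-4,4)$ and $\varepsilon_k=0$ for $k\ge1$. If $x_k=(0,q_k,w_k)$ with
$q_k,w_k\in(0,1]$, then
\[
 d_k=(0,-q_k,-\varepsilon_k),\qquad\lambda_k=1/w_k,\qquad
 v_k=(0,q_k-\lambda_k,0).
\]
So $\theta_0=3$, $\beta_0=\frac18$, $q_1=\frac78$, and $w_1$ is uniform on
$(0,1)$. For $k\ge1$ we have $w_k=w_1$, and $\beta_k$ equals a constant
$\beta\in(0,w_1/2]$. The iterates converge to the feasible point $(0,0,w_1)$,
where LICQ holds. However,
\[
 \sum_{k\ge1}\norm{d_k}^2=\frac{q_1^2}{1-(1-\beta)^2}\ge\frac{q_1^2}{w_1},
\]
and $\Ebb[1/w_1]=\infty$.
\end{example}

\section{Conclusions}\label{sec:con}

When the variances are summable, the stochastic SQP method of~\cite{WAP} can be
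analyzed one run at a time. Inequality~\eqref{eq:vi}, a Taylor estimate and a
telescoping sum prove the convergence theorem, with probability entering only
through monotone and dominated convergence. The argument also allows biased
estimates and, with one more lemma, vanishing step sizes. The examples show that
none of the amendments to the printed hypotheses can simply be omitted. We have
not treated the adaptive sampling rule of~\cite[Section~5]{WAP}, for which the
variances are not known in advance to be summable.

\begin{thebibliography}{99}

\bibitem{AJPT} F.~Atenas, A.~Jofr\'e, P.~P\'erez-Aros, and D.~Torregrosa-Bel\'en,
\emph{A proximal subgradient method for nonconvex stochastic optimization under
the Kurdyka--{\L}ojasiewicz condition}, arXiv:2608.05460, 2026.

\bibitem{BCRZ} A.~S. Berahas, F.~E. Curtis, D.~P. Robinson, and B.~Zhou,
\emph{Sequential quadratic optimization for nonlinear equality constrained
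stochastic optimization}, SIAM J. Optim., 31 (2021), pp.~1352--1379.

\bibitem{BCWW} J.~V. Burke, F.~E. Curtis, H.~Wang, and J.~Wang, \emph{Inexact
sequential quadratic optimization with penalty parameter updates within the QP
solve: extended version}, arXiv:1803.09224, 2018.

\bibitem{Clarke} F.~H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley,
New York, 1983.

\bibitem{CRZ} F.~E. Curtis, D.~P. Robinson, and B.~Zhou, \emph{Sequential
quadratic optimization for stochastic optimization with deterministic nonlinear
inequality and equality constraints}, arXiv:2302.14790, 2023.

\bibitem{Han} S.-P. Han, \emph{A globally convergent method for nonlinear
programming}, J. Optim. Theory Appl., 22 (1977), pp.~297--309.

\bibitem{MSZZ} B.~S. Mordukhovich, Y.~Song, S.~Zeng, and J.~Zhang, \emph{Extended
SQP methods in nonsmooth difference programming applied to problems with
variational inequality constraints}, arXiv:2504.05609, 2025.

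\bibitem{PB} P.~Patrinos and A.~Bemporad, \emph{Proximal Newton methods for convex
composite optimization}, in Proceedings of the 52nd IEEE Conference on Decision
and Control, 2013.

\bibitem{QK} S.~Qiu and V.~Kungurtsev, \emph{A sequential quadratic programming
method for optimization with stochastic objective functions, deterministic
inequality constraints and robust subproblems}, arXiv:2302.07947, 2023.

\bibitem{Robinson} S.~M. Robinson, \emph{Stability theory for systems of
inequalities, part II: differentiable nonlinear systems}, SIAM J. Numer. Anal., 13
(1976), pp.~497--513.

\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis},
Springer, Berlin, 1998.

\bibitem{SJCZ} T.~Sun, H.~Jiang, L.~Cheng, and W.~Zhu, \emph{A convergence
framework for inexact nonconvex and nonsmooth algorithms and its applications to
several iterations}, arXiv:1709.04072, 2017.

\bibitem{TA} G.~Tiwari and M.~A.~T. Ansary, \emph{Variance-reduced stochastic
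quasi-Newton SQCQP method for nonlinear programming problems}, arXiv:2611.04403,
2026.

\bibitem{WAP} J.~Wang, I.~Aravena, and C.~G. Petra, \emph{A sequential quadratic
programming method for nonsmooth stochastic optimization with upper-$\Ctwo$
objective}, arXiv:2304.04380, 2023.

\bibitem{WP} J.~Wang and C.~G. Petra, \emph{An optimization algorithm for
nonsmooth nonconvex problems with upper-$\Ctwo$ objective}, arXiv:2204.09631,
2022.

\end{thebibliography}
\end{document}
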